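\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\iprod}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\dist}[2]{\mathrm{dist}\left(#1,\,#2\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\conv}{conv}

\title{The Optimal Approximation Factor for Byzantine Fault-Tolerant\\ Optimization under $(2f,\epsilon)$-Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

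\begin{document}
\maketitle

\begin{abstract}
We study distributed optimization in $\R^d$ with $n$ agents, up to $f<n/2$ of which are Byzantine. Liu, Gupta and Vaidya showed that $(2f,\epsilon)$-redundancy of the cost functions is necessary for error $\epsilon$ and sufficient for error $2\epsilon$. We determine how much of this factor $2$ is unavoidable.

When aggregate costs have unique minimum points, we characterize the optimal factor exactly, for all $n$, $f$ and $d$, as the value $J(n,f,d)$ of a finite-dimensional geometric problem. The algorithm needs neither convexity nor knowledge of $\epsilon$, and the matching lower bound uses smooth strongly convex costs. The factor is at most $\sqrt{2d/(d+1)}<\sqrt2$, with equality if and only if there are $d+1$ sets of $f$ agents of which any three cover more than $2f$ agents. In large systems of large dimension it has a sharp threshold at $f/n=(3-\sqrt5)/2$: it tends to $\sqrt2$ below this fraction and stays bounded away from $\sqrt2$ above it. It tends to $\sqrt{3/2}$ as $f/n\to1/2$ with $n\ge 2f+2$.

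Without uniqueness, the optimal factor is exactly $2$ for arbitrary costs, and it is $2-\Theta(1/\sqrt d)$ for convex costs under the same covering condition.
\end{abstract}

\section{Introduction}

In distributed optimization, each agent $i\in[n]=\{1,\dots,n\}$ holds a cost function $Q_i:\R^d\to\R$, and the agents seek a point that minimizes the sum of their costs. For instance, $Q_i(x)$ may measure how badly a parameter $x$ fits the observations of sensor $i$. For a non-empty set of agents $S$, we write
\[
X_S=\arg\min_{x\in\R^d}\ \sum_{i\in S}Q_i(x).
\]
Su and Vaidya~\cite{SV} initiated the study of this problem when up to $f$ agents are Byzantine, that is, free to deviate from the algorithm in any way. The target is then the sum of the non-faulty costs. The faulty agents cannot be identified in general, so the attainable accuracy depends on how well different groups of agents agree. This paper determines that dependence exactly.

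\subsection{Background: Approximate Fault-Tolerance}

Throughout, $f\ge1$ and $n\ge2f+1$. Let $\cT$ be the family of subsets of $[n]$ of size $n-f$, and $\cS$ the family of subsets of size $n-2f$. Any two members of $\cT$ contain a common member of $\cS$. We write $\dist{x}{X}$ for the Euclidean distance from a point to a set, and $\dist{X}{Y}$ for the Hausdorff distance between sets.

\begin{assumption}\label{asp}
For the agents' true costs, every $X_S$ is non-empty and closed.
\end{assumption}

The next two definitions are due to Liu, Gupta and Vaidya~\cite{LGV}. The case $\epsilon=0$ goes back to Gupta and Vaidya~\cite{GV}.

\begin{definition}[\textbf{$(f,\epsilon)$-resilience}]
An algorithm is $(f,\epsilon)$-resilient if, in every execution with at most $f$ faulty agents, its output $\widehat x$ satisfies $\dist{\widehat x}{X_T}\le\epsilon$ for all $T\in\cT$ consisting of non-faulty agents.
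\end{definition}

\begin{definition}[\textbf{$(2f,\epsilon)$-redundancy}]
The costs are $(2f,\epsilon)$-redundant if $\dist{X_T}{X_S}\le\epsilon$ for all $T\in\cT$ and $S\in\cS$ with $S\subset T$.
\end{definition}

The main results of~\cite{LGV} state that $(2f,\epsilon)$-redundancy is necessary for $(f,\epsilon)$-resilience (Theorem~1 there) and sufficient for $(f,2\epsilon)$-resilience (Theorem~2 there). The condition is sometimes summarized as necessary and sufficient for error $\epsilon$~\cite{survey}. To our knowledge, however, it has remained open whether any loss is needed, and how large it is.

\subsection{The Optimal Factor}

\begin{definition}[\textbf{Optimal factor}]
Let $\mathcal C$ be a class of tuples $(Q_1,\dots,Q_n)$ satisfying Assumption~\ref{asp}. Its optimal factor $c_{\mathcal C}(n,f,d)$ is the infimum of all $c$ such that, for every $\epsilon>0$, some deterministic algorithm is $(f,c\epsilon)$-resilient on all $(2f,\epsilon)$-redundant tuples in $\mathcal C$.
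\end{definition}

We consider four classes.
\begin{itemize}
\item $\mathsf{all}$: no further restriction.
\item $\mathsf{cvx}$: every $Q_i$ is convex.
\item $\mathsf{uni}$: $X_T$ is a single point for every $T\in\cT$. Convexity is not required.
\item $\mathsf{sc}$: every $Q_i$ is strongly convex and has a Lipschitz gradient.
\end{itemize}
Note that $\mathsf{sc}\subset\mathsf{uni}\cap\mathsf{cvx}$. Theorem~2 of~\cite{LGV} bounds all four factors by $2$.

\subsection{System Architecture}

As in~\cite{LGV}, the system is synchronous and the agents communicate with a trusted server. Computation and message sizes are unrestricted. Our algorithm does not know $\epsilon$, and it uses redundancy only among the non-faulty agents. Our lower bounds hold even if $\epsilon$ is known and the true costs of all $n$ agents are redundant. The results are therefore the same under either convention.

\subsection{Summary of Our Contributions}

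Let $M(n,f)$ be the largest size of a family of $f$-element subsets of $[n]$ in which any three members have a union of more than $2f$ elements.

The \textbf{first part} (Sections~\ref{sec:exact} and~\ref{sec:value}) treats unique minimum points.
\begin{itemize}
\item For all $n,f,d$, we prove $c_{\mathsf{uni}}=c_{\mathsf{sc}}=J(n,f,d)$, with $J$ as in Definition~\ref{def:J}.
\item We show that $J\le\sqrt{2d/(d+1)}$, with equality if and only if $M(n,f)\ge d+1$. Moreover, $J\ge2/\sqrt3$ whenever $d\ge2$. So in dimension two or more, $(2f,\epsilon)$-redundancy does not suffice for $(f,\epsilon)$-resilience, even for strongly convex costs.
\item We locate a threshold for $J$ at $f/n=(3-\sqrt5)/2\approx0.382$. We also find the order of $2-J^2$ above the threshold, and the limit of $J$ as $f/n\to1/2$.
\end{itemize}

The \textbf{second part} (Section~\ref{sec:sets}) drops uniqueness.
\begin{itemize}
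\item For all $n,f,d$, we prove $c_{\mathsf{all}}=2$. Thus some restriction on the costs is needed for any smaller factor.
\item For convex costs the factor is always less than $2$. It equals $2-\Theta(1/\sqrt d)$ when $M(n,f)>d/2$.
\end{itemize}

\section{Other Related Work}

\subsection{Gradient Methods}
The gradient-filters analyzed in~\cite{LGV}, and the extension to stragglers in~\cite{LGV2}, are cheap to run. Their factors depend on the condition number, and they need further restrictions on $f/n$ or on the gradients. Another line of work obtains order-optimal errors in terms of the dissimilarity of the agents' gradients, e.g.,~\cite{AGGPR,GDH}. That is a different hypothesis from redundancy, and those bounds do not determine the factor studied here.

\subsection{Minimax Centers and Inflated Balls}
The number $\sqrt{2d/(d+1)}$ comes from Jung's theorem~\cite{Jung}. Enlarging pairwise intersecting balls until they share a point is the subject of Gr\"unbaum's expansion constants~\cite{Gru}. Chebyshev centers have been used against Byzantine sensors~\cite{RMCJ}, and related geometry underlies median-of-means estimation~\cite{HS,Min}.

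The closest recent work concerns vector agreement. Cambus, Melnyk, Milentijevi\'c and Schmid~\cite{CMMS} minimize the largest relative distance to a family of candidate balls, and obtain a factor below $\sqrt2$ for their validity condition. Milentijevi\'c and Schmid~\cite{MS} show that if every $k$ balls of a finite family meet, then all of them meet after inflation by $\sqrt{k/(k-1)}$.

Our algorithm applies the same minimax rule to different balls, and Lemma~\ref{lem:upper} starts from the same balancing of tight directions as~\cite{MS}. The bound $c_{\mathsf{uni}}\le\sqrt2$ by itself follows from these known tools and inequality~\eqref{eq:pair} below. What we add is the exact factor for each $(n,f,d)$, cost functions that force it, and its dependence on $f/n$.

For sets in place of points, van Kreveld et al.~\cite{KMOSV} study a related problem in the plane: to find a set close in Hausdorff distance to several given sets. Convexity improves the bounds there too.

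\subsection{Sparse Hypergraphs}
The number $M(n,f)$ is a case of the extremal function of Brown, Erd\H{o}s and S\'os~\cite{BES}. For example, estimating $M(n,3)$ is the $(6,3)$-problem of Ruzsa and Szemer\'edi~\cite{RS}. We need only elementary bounds on it, which we prove. Our argument above the threshold is modeled on the averaging proof of Plotkin's bound for codes~\cite{Plo}.

\section{The Exact Factor for Unique Minimum Points}\label{sec:exact}

For a finite set $U\subset\R^d$, let $\rad U$ be the radius of the smallest ball containing $U$, with $\rad\emptyset=0$. Given sets $T_1,\dots,T_m\in\cT$ and a non-empty $S\subseteq[n]$, we write
\[
A(S)=\{a: S\subseteq T_a\}.
\]

\begin{definition}\label{def:J}
A \emph{configuration} consists of distinct sets $T_1,\dots,T_m\in\cT$ and unit vectors $u_1,\dots,u_m\in\R^d$ with $0\in\conv\{u_1,\dots,u_m\}$. Its \emph{width} is
\[
\max_{S\in\cS}\ \rad\{u_a:a\in A(S)\}.
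\]
Let $\rho$ be the least width of a configuration, and put $J(n,f,d)=1/\rho$.
\end{definition}

The least width exists by compactness, and it is at most $1$. Any two sets $T_a,T_b$ contain a common $S\in\cS$, so a configuration of width $\rho$ satisfies
\begin{equation}\label{eq:diam}
\norm{u_a-u_b}\le2\rho\qquad\text{for all }a,b.
\end{equation}
In particular, $\rho>0$. Deleting pairs $(T_a,u_a)$ does not increase the width. By Carath\'eodory's theorem, there is therefore a configuration of width $\rho$ in which the $u_a$ are affinely independent and
\[
\sum_a\lambda_au_a=0,\qquad \sum_a\lambda_a=1,\qquad\lambda_a>0,\qquad m\le d+1.
\]
We call such a configuration \emph{extremal}.

We often use the following identity. If unit vectors $u_a$ have mean $\bar u$ under probability weights $\theta_a$, then for every $y\in\R^d$,
\begin{equation}\label{eq:var}
\sum_a\theta_a\norm{u_a-y}^2=1-\norm{\bar u}^2+\norm{\bar u-y}^2,
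\qquad\text{and hence}\qquad 1-\norm{\bar u}^2\le(\rad\{u_a\})^2 .
\end{equation}

\begin{theorem}\label{thm:exact}
For all $f\ge1$, $n\ge2f+1$ and $d\ge1$,
\[
c_{\mathsf{sc}}(n,f,d)=c_{\mathsf{uni}}(n,f,d)=J(n,f,d).
\]
Moreover, a single algorithm is $(f,J\epsilon)$-resilient on all $(2f,\epsilon)$-redundant tuples in $\mathsf{uni}$, for all $\epsilon\ge0$ simultaneously.
\end{theorem}

As $\mathsf{sc}\subset\mathsf{uni}$, it is enough to prove $c_{\mathsf{sc}}\ge J$ and to give the algorithm.

\subsection{Lower Bound}\label{sub:lower}

All our lower bounds use indistinguishable executions, as in~\cite{LGV}. Fix costs $Q_1,\dots,Q_n$ and sets $T_1,\dots,T_m\in\cT$. In \emph{scenario $a$}, each agent $i\in T_a$ is non-faulty and has cost $Q_i$. Each agent $i\notin T_a$ is faulty and follows the algorithm as if its cost were $Q_i$. We are free to choose its true cost. A deterministic algorithm has the same output $\widehat x$ in all $m$ scenarios.

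We need just $n$ functions whose many partial sums are all minimized in the right places. To get them, we let each agent penalize the barycentric coordinates of the scenarios in which it is faulty.

\begin{proof}[Proof that $c_{\mathsf{sc}}\ge J$]
Take an extremal configuration. The affine hull $V$ of the $u_a$ contains $0$, so it is a linear subspace. Let $\beta_1(x),\dots,\beta_m(x)$ be the barycentric coordinates, with respect to $u_1,\dots,u_m$, of the orthogonal projection of $x$ onto $V$. These are affine functions of $x$. For $L>0$, define
\begin{equation}\label{eq:hard}
Q_i(x)=\norm{x}^2+L\sum_{a:\ i\notin T_a}\beta_a(x)^2+L\sum_{a=1}^m\min\{\beta_a(x),0\}^2 .
\end{equation}
Each $Q_i$ is non-negative and strongly convex, with a Lipschitz gradient.

\medskip\noindent\textbf{Minimum points.}
Let $S$ be a non-empty set with $A(S)\neq\emptyset$. Let $F_S=\conv\{u_a:a\in A(S)\}$, and let $p_S$ be the point of least norm in $F_S$. We have
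\[
\sum_{i\in S}Q_i(x)=|S|\norm{x}^2+L\,P_S(x),
\]
where $P_S$ is continuous, non-negative and independent of $L$. The function $P_S$ vanishes exactly when all $\beta_a(x)\ge0$ and $\beta_a(x)=0$ for $a\notin A(S)$. Its zero set is thus $F_S+V^\perp$, whose unique point of least norm is $p_S$.

Let $x_S$ minimize the sum. Comparing its value with the value at $p_S$ gives $\norm{x_S}\le\norm{p_S}$ and $P_S(x_S)\le n/L$. So every limit point of $x_S$ as $L\to\infty$ lies in the zero set and has norm at most $\norm{p_S}$. Hence $x_S\to p_S$.

For $a\in A(S)$, the optimality of $p_S$ gives $\iprod{u_a}{p_S}\ge\norm{p_S}^2$. As $p_S$ is a weighted mean of these $u_a$, \eqref{eq:var} yields
\begin{equation}\label{eq:center}
\norm{u_a-p_S}^2\le1-\norm{p_S}^2\le\rho^2\qquad\text{for } S\in\cS,\ a\in A(S).
\end{equation}
Also $A(T_a)=\{a\}$ because the sets are distinct, so $p_{T_a}=u_a$.

\medskip\noindent\textbf{Redundancy.}
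Fix $\eta\in(0,1)$, and choose $L$ so that $\norm{x_S-p_S}\le\eta$ for all the sets $S$ above. In scenario $a$, give each faulty agent the true cost $N\norm{x-u_a}^2$, where $N\ge\eta^{-2}\sum_{i}Q_i(u_a)$. Comparison with the value at $u_a$ shows that any sum of true costs involving a faulty agent is minimized within $\eta$ of $u_a$.

Thus, for the true costs in scenario $a$, every $T\in\cT$ has its minimum point within $\eta$ of $u_a$. By~\eqref{eq:center}, every $S\in\cS$ has its minimum point within $\rho+\eta$ of $u_a$. So each scenario is $(2f,\rho+2\eta)$-redundant.

\medskip\noindent\textbf{Error.}
By~\eqref{eq:var}, the common output satisfies $\sum_a\lambda_a\norm{\widehat x-u_a}^2\ge1$. In some scenario $a$, therefore, $\norm{\widehat x-x_{T_a}}\ge1-\eta$. Hence $c_{\mathsf{sc}}\ge(1-\eta)/(\rho+2\eta)$. Let $\eta\to0$.
\end{proof}

\subsection{Upper Bound}\label{sub:upper}

The algorithm has a parameter $c\ge1$. We use it for the class $\mathsf{cvx}$ as well.

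\begin{description}
\item[Step 1:] The server collects a cost function from every agent, using the zero function for an agent that sends none. In Steps 2 and 3, the sets $X_S$ refer to the collected functions.
\item[Step 2:] A set $T\in\cT$ is a \emph{candidate} if $X_T$ and all $X_S$ with $S\in\cS$, $S\subset T$ are non-empty and closed, and
\[
r_T=\max_{S\in\cS,\ S\subset T}\dist{X_T}{X_S}
\]
is finite. For the class $\mathsf{uni}$ we also require $X_T$ to be a single point $x_T$. For $\mathsf{cvx}$ we require it to be convex.
\item[Step 3:] By a fixed rule, the server outputs a point $\widehat x$ such that
\begin{equation}\label{eq:out}
\dist{\widehat x}{X_T}\le c\,r_T\qquad\text{for every candidate }T.
\end{equation}
\end{description}

Under $(2f,\epsilon)$-redundancy, each non-faulty $T\in\cT$ is a candidate with $r_T\le\epsilon$. So the algorithm is $(f,c\epsilon)$-resilient, provided that~\eqref{eq:out} always has a solution. Two candidates contain a common $S\in\cS$, so
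\begin{equation}\label{eq:pair}
\dist{X_T}{X_{T'}}\le r_T+r_{T'}.
\end{equation}
A minimum point of the candidate with the least $r_T$ therefore solves~\eqref{eq:out} for $c=2$. This is essentially the argument of~\cite{LGV}.

The next lemma, applied with any points $z_S\in X_S$, solves~\eqref{eq:out} for $c=J$ in the class $\mathsf{uni}$. It completes the proof of Theorem~\ref{thm:exact}.

\begin{lemma}\label{lem:upper}
Let $\emptyset\ne\mathcal K\subseteq\cT$. Suppose that points $x_T,z_S\in\R^d$ and numbers $r_T\ge0$ satisfy $\norm{x_T-z_S}\le r_T$ whenever $T\in\mathcal K$, $S\in\cS$ and $S\subset T$. Then some $x$ satisfies $\norm{x-x_T}\le J\,r_T$ for all $T\in\mathcal K$.
\end{lemma}

\begin{proof}
If $r_T=0$ for some $T$, then $x=x_T$ works, because $\norm{x_T-x_{T'}}\le r_T+r_{T'}$ and $J\ge1$. Otherwise the function $\max_T\norm{x-x_T}/r_T$ attains its minimum $c$. Translate so that it does so at $x=0$. We may assume $c>1$.

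Call $T$ \emph{tight} if $\norm{x_T}=c\,r_T$, and in that case put $u_T=x_T/(c\,r_T)$. The convex hull of these unit vectors contains $0$. Indeed, otherwise some direction has a positive inner product with all of them, and a small step in that direction lowers the maximum. So the tight sets and their vectors form a configuration.

Let $S\in\cS$ lie in a tight set $T$. Expanding $\norm{c\,r_Tu_T-z_S}^2\le r_T^2$ gives
\[
2c\,r_T\iprod{u_T}{z_S}\ \ge\ \norm{z_S}^2+(c^2-1)r_T^2\ \ge\ 2r_T\sqrt{c^2-1}\,\norm{z_S}.
\]
The first inequality shows that $z_S\neq0$. Put $w_S=z_S/\norm{z_S}$ and $s=\sqrt{1-c^{-2}}$. Then $\iprod{u_T}{w_S}\ge s$, and so
\[
\norm{u_T-s\,w_S}^2\le1-s^2=c^{-2}.
\]
The center $s\,w_S$ does not depend on $T$. The configuration therefore has width at most $1/c$, which gives $c\le1/\rho=J$.
\end{proof}

\noindent\textbf{Note:} Lemma~\ref{lem:upper} applies to arbitrary points, so the agents need not reveal their whole cost functions. The server may run a fault-free method, such as gradient descent, separately for every set in $\cS\cup\cT$, and use the results as the points $z_S$ and $x_T$. Suppose that the runs of the non-faulty sets end within $\eta$ of a minimum point. Then those sets have $r_T\le\epsilon+2\eta$, and the error is at most $J(\epsilon+2\eta)+\eta$, whatever happens in the other runs.

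\section{The Value of the Factor}\label{sec:value}

\subsection{When Jung's Constant is Optimal}

\begin{theorem}\label{thm:jung}
Let $k=\min\{d,\,M(n,f)-1\}$. Then
\[
\sqrt{\frac{2k}{k+1}}\ \le\ J(n,f,d)\ \le\ \sqrt{\frac{2d}{d+1}}.
\]
The upper bound is an equality if and only if $M(n,f)\ge d+1$.
\end{theorem}

\begin{proof}
By taking complements, $M(n,f)$ is the largest number of distinct sets $T_a\in\cT$ such that $|A(S)|\le2$ for all $S\in\cS$. Attach to $k+1$ such sets the vertices of a regular $k$-simplex with center $0$ and circumradius $1$. The width is half the edge length, namely $\sqrt{(k+1)/(2k)}$. This proves the lower bound, and also equality when $M(n,f)\ge d+1$.

For an extremal configuration, \eqref{eq:diam} gives
\[
2=\sum_{a,b}\lambda_a\lambda_b\norm{u_a-u_b}^2\le4\rho^2\Big(1-\sum_a\lambda_a^2\Big)\le4\rho^2\Big(1-\frac1m\Big)\le4\rho^2\,\frac{d}{d+1}.
\]
This is the upper bound. Equality forces $m=d+1$ and $\norm{u_a-u_b}=2\rho$ for all $a\ne b$. Any three of the vectors then have enclosing radius $2\rho/\sqrt3>\rho$. Hence $|A(S)|\le2$ for all $S\in\cS$, and $M(n,f)\ge d+1$.
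\end{proof}

For a regular simplex, the point of least norm in the affine hull of a face is the centroid of that face. The last sum in~\eqref{eq:hard} can then be omitted without changing the limits $p_S$. So the lower bound $\sqrt{2k/(k+1)}$ already holds for positive definite quadratic costs, that is, for distributed least squares.

To apply the criterion we need bounds on $M(n,f)$. For a fraction $\alpha$ of faulty agents, define
\[
\tau(\alpha)=1-3\alpha+\alpha^2,\qquad \alpha^*=\frac{3-\sqrt5}{2}.
\]
On $[0,1/2]$ the function $\tau$ is decreasing, and it vanishes at $\alpha^*$. With $p=1-\alpha$, we have $\tau=p^2+p-1$.

\begin{lemma}\label{lem:M}
We have $M(n,f)\ge\max\{3,\ 2\lfloor n/(f+1)\rfloor\}$. If $\tau=\tau(f/n)>0$, then also $M(n,f)\ge\lfloor e^{\tau^2f/6}\rfloor$.
\end{lemma}

\begin{proof}
For the bound $3$, take two disjoint $f$-sets and a third that is not contained in their union. For the second bound, take $\lfloor n/(f+1)\rfloor$ disjoint blocks of size $f+1$, and two distinct $f$-subsets of each. Any three of these sets cover $2f+1$ or $3f$ elements.

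For the last bound, let $m=\lfloor e^{\tau^2f/6}\rfloor$ and $p=1-f/n$. We may assume $m\ge3$. Choose $m$ independent uniform $f$-sets. For a fixed set $U$ and a uniform $f$-set $B$, the mean of $|U\cup B|$ is $p|U|+f$. Hoeffding's inequality for sampling without replacement~\cite{Hoe} bounds the probability of falling at least $tf$ below this mean by $e^{-2t^2f}$.

Apply this twice with $t=\tau/2$. Except with probability $2e^{-\tau^2f/2}$, three given sets have a union of size greater than
\[
p\,(pf+f-\tau f/2)+f-\tau f/2=f\big(2+\tau-(1+p)\tau/2\big)\ge2f .
\]
Since $2\binom m3e^{-\tau^2f/2}<1$, some choice works for all triples. Its sets are distinct, because a triple with a repeated set covers at most $2f$ elements.
\end{proof}

\begin{corollary}\label{cor:closed}
We have $c_{\mathsf{sc}}=c_{\mathsf{uni}}=\sqrt{2d/(d+1)}$ in each of the following cases:
\begin{enumerate}
\item $d\le2$;
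\item $n\ge(f+1)\lceil(d+1)/2\rceil$;
\item $f/n<\alpha^*$ and $f\ge6\ln(d+1)/\tau(f/n)^2$.
\end{enumerate}
In particular, for fixed $d$ and $\alpha_0<\alpha^*$, this holds for all large $n$ and all $1\le f\le\alpha_0n$.
\end{corollary}

\begin{proof}
In each case Lemma~\ref{lem:M} gives $M(n,f)\ge d+1$. For the last claim, use case 3 when $f\ge6\ln(d+1)/\tau(\alpha_0)^2$, and case 2 otherwise.
\end{proof}

For example, the regression experiment of~\cite{LGV} has $n=6$, $f=1$ and $d=2$. For these parameters the guarantee improves from $2\epsilon$ to $2\epsilon/\sqrt3\approx1.155\,\epsilon$, and no algorithm does better in the worst case.

\subsection{A Threshold in the Fraction of Faulty Agents}

If $n,d\to\infty$ with $f/n\le\alpha_0<\alpha^*$, then $M(n,f)\to\infty$ by Lemma~\ref{lem:M}, and so $J\to\sqrt2$. The next theorem shows that $\alpha^*$ cannot be replaced by a larger number. The reason is that, above $\alpha^*$, any distribution on $\cT$ produces triples with a common member of $\cS$ with probability bounded away from zero.

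\begin{theorem}\label{thm:threshold}
The following hold.
\begin{enumerate}
\item If $f/n>\alpha^*$, then $J^2\le2-\frac12|\tau(f/n)|$ in every dimension.
\item If $n,d\to\infty$ and $f/n\to\alpha\in(\alpha^*,1/2)$, then $\liminf J^2\ge2-10\,|\tau(\alpha)|$.
\item If $n\ge2f+2$ and $d\ge3$, then $J^2\ge3/2$. If $k\ge2$ is an integer and $n-2f\le n/(k2^{k+1})$, then $J^2\le\frac32+\frac4{k-1}$ in every dimension. Thus $J\to\sqrt{3/2}$ as $f/n\to1/2$ with $n\ge2f+2$, uniformly in $d\ge3$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:threshold}. A smaller factor for larger $f$ does not mean that more faults help, since the redundancy hypothesis also changes with $f$.

\section{Costs with Several Minimum Points}\label{sec:sets}

For the lower bounds in this section, the following lemma supplies the true costs of the faulty agents.

\begin{lemma}\label{lem:pad}
Let $Q_1,\dots,Q_n$ be Lipschitz functions satisfying Assumption~\ref{asp}, and let $T\in\cT$. Suppose that each $Q_i$ is constant on $X_T$, and that $\dist{X_T}{X_S}\le\epsilon$ for all $S\in\cS$ with $S\subset T$. Then the costs outside $T$ can be replaced so that the whole tuple satisfies Assumption~\ref{asp} and is $(2f,\epsilon)$-redundant. If the original costs are convex, so are the new ones.
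\end{lemma}

\begin{proof}
Use the cost $N\dist{x}{X_T}$, where $N$ exceeds the sum of the Lipschitz constants. A sum that includes a new cost is constant on $X_T$. It strictly decreases when a point outside $X_T$ moves to a nearest point of $X_T$. So its set of minimum points is exactly $X_T$. Sums over subsets of $T$ are unchanged. Finally, the distance to a convex set is a convex function.
\end{proof}

\subsection{Arbitrary Costs}

\begin{theorem}\label{thm:all}
For all $f\ge1$, $n\ge2f+1$ and $d\ge1$, we have $c_{\mathsf{all}}(n,f,d)=2$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~2 of~\cite{LGV}; see also~\eqref{eq:pair}. For the lower bound let $d=1$. In higher dimensions, apply the same functions to the first coordinate.

As $M(n,f)\ge3$, there are distinct $T_0,T_1,T_2\in\cT$ with $|A(S)|\le2$ for all $S\in\cS$. Indices are taken modulo $3$. For an integer $x$, let $g(x)=1$ if $x$ is even and $g(x)=0$ otherwise. Let $P_a(x)=1$ if $x-2a$ is congruent to $-1$, $0$ or $1$ modulo $6$, and $P_a(x)=0$ otherwise. Define
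\[
Q_i(x)=g(x)+n\sum_{a:\ i\notin T_a}P_a(x),
\]
and interpolate linearly between consecutive integers. These costs are periodic and Lipschitz, so Assumption~\ref{asp} holds.

Let $S\in\cS\cup\cT$ with $A(S)\ne\emptyset$. At an integer where $P_b$ vanishes for all $b\notin A(S)$, the sum over $S$ equals $|S|g(x)<n$. At every other integer it is at least $n$. There are two cases.
\begin{itemize}
\item If $A(S)=\{a\}$, the integers of the first kind are $2a+6\Z$. So $X_S=2a+6\Z$. This includes $S=T_a$.
\item If $A(S)=\{a,a+1\}$, they are $\{2a,2a+1,2a+2\}+6\Z$. So $X_S=2a+1+6\Z$.
\end{itemize}
Thus $\dist{X_{T_a}}{X_S}\le1$ whenever $S\in\cS$ and $S\subset T_a$. By periodicity, each $Q_i$ is constant on $X_{T_a}$. Lemma~\ref{lem:pad} makes all three scenarios $(2f,1)$-redundant.

The open interval $(\widehat x-2,\widehat x+2)$ contains at most two even integers, so it misses one of the three sets $2a+6\Z$. In that scenario the error is at least $2$.
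\end{proof}

\subsection{Convex Costs}

Convexity alone always gives a factor below $2$. Unlike uniqueness, it does not give a gain that is independent of the dimension.

\begin{theorem}\label{thm:cvx}
For all $f\ge1$, $n\ge2f+1$ and $d\ge1$,
\[
c_{\mathsf{cvx}}(n,f,d)\le2-\max\left\{\frac2{d+1},\ \frac1{50\sqrt{d+1}}\right\}.
\]
If $M(n,f)>d/2$, then $c_{\mathsf{cvx}}(n,f,d)\ge2-4/\sqrt{d+1}$.
\end{theorem}

The proof is given in Appendix~\ref{app:cvx}.

\section{Summary}

We have determined the worst-case loss in passing from $(2f,\epsilon)$-redundancy to resilience. It is exactly $2$ for arbitrary costs, and exactly $J(n,f,d)<\sqrt2$ for costs with unique minimum points, including smooth strongly convex costs. The latter factor equals $\sqrt{2d/(d+1)}$ precisely when $M(n,f)\ge d+1$, and it has a threshold at $f/n=(3-\sqrt5)/2$.

Some questions remain. When $d\ge M(n,f)$, we have an exact characterization of $J$ and estimates for it, but no general closed form. For convex costs, we have found the distance of the factor from $2$ only up to a constant, and only when $M(n,f)>d/2$. The lower bound for strongly convex costs lets the condition number grow, so a smaller factor may be possible when it is bounded. Finally, like the algorithm behind Theorem~2 of~\cite{LGV}, ours enumerates subsets of agents and is not efficient for large $f$.

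\appendix

\section{Appendix: Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

For $p=1-\alpha$, we use the identity
\begin{equation}\label{eq:tau}
p^3-(2p-1)=-\alpha\,\tau(\alpha).
\end{equation}
For the upper bounds, fix an extremal configuration, and put $\alpha=f/n$ and $q_i=\sum_{a:\,i\in T_a}\lambda_a$. The average of $q_i$ over $i\in[n]$ is $p$.

\medskip\noindent\textbf{Part 1.}
Draw indices $a,b,c$ independently from $\lambda$, and let $I=|T_a\cap T_b\cap T_c|/n$. By Jensen's inequality, $\E I=\frac1n\sum_iq_i^3\ge p^3$. Let $\pi$ be the probability that $I\ge2p-1$, that is, that the three sets contain a common member of $\cS$. Since $I\le p$,
\[
p^3\le\pi p+(1-\pi)(2p-1)=2p-1+\pi\alpha .
\]
By~\eqref{eq:tau}, $\pi\ge|\tau(\alpha)|$.

Let $Z$ be the sum of the three squared distances among $u_a,u_b,u_c$. Then $\E Z=6$, and $Z\le12\rho^2$ by~\eqref{eq:diam}. Also $Z=9(1-\norm{\bar u}^2)$, where $\bar u$ is the mean of the three vectors. So \eqref{eq:var} gives $Z\le9\rho^2$ whenever $I\ge2p-1$. Therefore $6\le(12-3|\tau(\alpha)|)\rho^2$, which is the claim.

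\medskip\noindent\textbf{Part 3.}
If $n\ge2f+2$, then $M(n,f)\ge4$ by Lemma~\ref{lem:M}. The lower bound follows from Theorem~\ref{thm:jung}.

For the upper bound, draw $k$ indices independently from $\lambda$. Call the draw \emph{bad} if the $k$ sets have fewer than $n-2f$ common agents. Let $b_i$ be the probability that the draw is bad and that agent $i$ lies in all $k$ sets. Then
\[
\frac1n\sum_ib_i\le\frac{n-2f}{n}\le\frac1{k2^{k+1}},\qquad\frac1n\sum_iq_i^k\ge p^k\ge2^{-k}.
\]
So some agent $i$ has $q_i^k-kb_i\ge2^{-k-1}$. Writing $q=q_i$, we get
\[
q\ge2^{-1-1/k}\ge\frac{k-1}{2k},\qquad \frac{b_i}{q^k}\le\frac1k .
\]

Condition on $i$ lying in all $k$ sets. The $k$ vectors remain independent, with common mean $v=q^{-1}\sum_{a:\,i\in T_a}\lambda_au_a$. The draw is now bad with probability at most $1/k$. If it is not bad, the average $\bar u$ of the $k$ vectors has $\norm{\bar u}^2\ge1-\rho^2$ by~\eqref{eq:var}. Hence, with conditional expectation,
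\begin{equation}\label{eq:vlow}
\norm v^2+\frac1k\ \ge\ \E\norm{\bar u}^2\ \ge\ 1-\rho^2-\frac1k .
\end{equation}

On the other hand, \eqref{eq:diam} gives $\iprod{u_a}{u_b}\ge1-2\rho^2$. Since $\sum_a\lambda_au_a=0$,
\[
-q^2\norm v^2=\sum_{a:\,i\in T_a}\ \sum_{b:\,i\notin T_b}\lambda_a\lambda_b\iprod{u_a}{u_b}\ge q(1-q)(1-2\rho^2).
\]
By Theorem~\ref{thm:jung}, $0<2\rho^2-1\le1$. Also $(1-q)/q\le1+2/(k-1)$. Thus $\norm v^2\le2\rho^2-1+2/(k-1)$. Together with~\eqref{eq:vlow}, this gives $3\rho^2\ge2-4/(k-1)$. Multiplying by $J^2/2$ and using $J^2\le2$, we obtain $J^2\le3/2+4/(k-1)$.

\medskip\noindent\textbf{Part 2.}
Now let $\alpha$ be the limit of $f/n$, and put $p=1-\alpha$ and $t=|\tau(\alpha)|$. If $t>1/20$, the lower bound in Part~3 suffices. Otherwise put $m=\lfloor1/(2t)\rfloor\ge10$.

Let $K$ be a random variable with values in $\{\lfloor pm\rfloor,\lceil pm\rceil\}$ and mean $pm$. Let $R$ be a uniform $K$-element subset of $[m]$. Each index lies in $R$ with probability $p$. Three given distinct indices all lie in $R$ with probability $\omega=\E\varphi(K)/\varphi(m)$, where $\varphi(x)=x(x-1)(x-2)$.

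The variance of $K$ is at most $1/4$, and $\varphi''\le6pm$ between the values of $K$. So $\E\varphi(K)\le\varphi(pm)+3pm/4$. Moreover,
\[
\frac{\varphi(pm)}{\varphi(m)}=p\Big(p-\frac{\alpha}{m-1}\Big)\Big(p-\frac{2\alpha}{m-2}\Big)\le p\Big(p-\frac{\alpha}{m}\Big)\Big(p-\frac{2\alpha}{m}\Big).
\]
Consequently,
\[
\omega\le p^3-\frac\alpha m\left[3p^2-\frac{2p\alpha}m-\frac{3p}{4\alpha}\cdot\frac{m}{(m-1)(m-2)}\right].
\]
As $p\ge1/2$, $p\alpha\le1/4$, $p/\alpha\le5/3$ and $m\ge10$, the bracket is at least $\frac34-\frac1{20}-\frac{25}{144}>\frac12$. Hence $\omega<p^3-\alpha t=2p-1$, by~\eqref{eq:tau}.

Label the agents with subsets of $[m]$, in proportions given by the law of $R$ up to rounding. Let $T_a$ consist of the agents whose label contains $a$. Add or remove $o(n)$ agents so that each $T_a$ has size $n-f$. Any three of these sets share $\omega n+o(n)$ agents, which is less than $n-2f$ for large $n$. The sets are then distinct, since any two of them share at least $n-2f$ agents. So $M(n,f)\ge m$ for large $n$. Once $d\ge m-1$, Theorem~\ref{thm:jung} gives $J^2\ge2-2/m\ge2-10t$. \qed

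\section{Appendix: Proof of Theorem~\ref{thm:cvx}}\label{app:cvx}

\subsection{Two Lemmas on Convex Sets}

The first lemma is a standard consequence of separation.

\begin{lemma}\label{lem:sep}
Consider finitely many non-empty closed convex sets $X_a\subset\R^d$ and numbers $R_a>0$. Suppose that no point $x$ has $\dist{x}{X_a}<R_a$ for all $a$. Then, on a subfamily of at most $d+1$ indices, there are positive weights $\lambda_a$ with sum $1$ and unit vectors $u_a$ such that the numbers $h_a=\inf_{x\in X_a}\iprod{x}{u_a}$ are finite and
\[
\sum_a\lambda_au_a=0,\qquad\sum_a\lambda_ah_a\ge\sum_a\lambda_aR_a .
\]
\end{lemma}

\begin{proof}
By Helly's theorem, some $m\le d+1$ of the open convex sets $\{x:\dist{x}{X_a}<R_a\}$ have no common point. Their product is disjoint from the diagonal subspace of $(\R^d)^m$. So there are vectors $w_a$, not all zero, such that $\sum_aw_a=0$ and $\sum_a\iprod{w_a}{x_a}\ge0$ on the product. Taking the infimum gives
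\[
\sum_a\Big(\inf_{x\in X_a}\iprod{w_a}{x}-R_a\norm{w_a}\Big)\ge0 .
\]
Discard the zero vectors, scale so that $\sum_a\norm{w_a}=1$, and write $w_a=\lambda_au_a$.
\end{proof}

\begin{lemma}\label{lem:sets}
Let $\delta=1/(12\sqrt{d+1})$ and $D>0$. Suppose that finitely many non-empty closed convex sets $X_a\subset\R^d$ have pairwise Hausdorff distances at most $D$. Then some point in the closed convex hull of their union is within $(1-\delta)D$ of every $X_a$.
\end{lemma}

\begin{proof}
Scale so that $D=1$, and put $N=d+1$ and $K=\bigcup_aX_a$. Projection onto the closed convex hull of $K$ does not increase the distance to any $X_a$. So it suffices to find the point anywhere in $\R^d$.

Suppose there is none, and apply Lemma~\ref{lem:sep} with $R_a=1-\delta$. The affine functions $y_a(x)=\iprod{x}{u_a}-h_a+1$ satisfy
\[
y_a\ge1\text{ on }X_a,\qquad y_a\ge0\text{ on }K,\qquad\sum_a\lambda_ay_a\le\delta .
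\]
List each index $a$ exactly $\lfloor2N\lambda_a\rfloor$ times. The list has at least $N$ entries. Keep $N$ of them, and renumber the corresponding sets, vectors and functions by $j\in[N]$. Then $\sum_{j=1}^Ny_j\le2N\delta$ on $K$.

For $I\subseteq[N]$, write $u_I=\sum_{j\in I}u_j$. Choose $I$ of the largest size such that some $x\in K$ satisfies
\begin{equation}\label{eq:pot}
Y:=\sum_{j\in I}y_j(x)\ \ge\ \frac12\norm{u_I}^2+\frac{|I|}4 .
\end{equation}
The empty set qualifies, so $I$ exists. As $Y\le2N\delta$, we have $|I|\le8N\delta<N/2$. Hence some $l\notin I$ has $y_l(x)\le2(2N\delta-Y)/N$.

Pick $x'\in X_l$ with $\norm{x'-x}\le1$, and write $x'-x=u_l+e$. Since $\iprod{x'-x}{u_l}\ge1-y_l(x)$, we have $\norm e^2\le2y_l(x)$. Therefore
\[
\norm{u_I}^2\norm e^2\le\frac{8Y(2N\delta-Y)}N\le8N\delta^2=\frac1{18}<\frac1{16}.
\]
It follows that
\[
\sum_{j\in I\cup\{l\}}y_j(x')\ \ge\ Y+\iprod{u_I}{u_l}-\frac14+1\ \ge\ \frac12\norm{u_I+u_l}^2+\frac{|I|+1}4 .
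\]
So $I\cup\{l\}$ and $x'$ satisfy~\eqref{eq:pot}, which contradicts the choice of $I$.
\end{proof}

\subsection{Upper Bounds}

We show that~\eqref{eq:out} has a solution. Let $r$ be the least $r_T$ over the candidates, and let $x_0\in X_T$ for a candidate with $r_T=r$. If $r=0$, then $x_0$ solves~\eqref{eq:out} with $c=1$, by~\eqref{eq:pair}. Assume $r>0$.

\medskip\noindent\textbf{First bound.}
Suppose that~\eqref{eq:out} has no solution for some $c>1$. Apply Lemma~\ref{lem:sep} to the sets $X_T$ with radii $c\,r_T$. Index the resulting subfamily by $a\in[m]$, and put $\bar r=\sum_a\lambda_ar_a$. For $b\in[m]$ and $x\in X_b$, inequality~\eqref{eq:pair} gives
\[
0=\sum_a\lambda_a\iprod{x}{u_a}\ge c\,\bar r-\sum_{a\ne b}\lambda_a(r_a+r_b)=(c-1)\bar r-(1-2\lambda_b)r_b .
\]
Thus every $\lambda_b<1/2$, and $m\ge3$. By convexity of $t\mapsto t/(1-2t)$ on $[0,1/2)$,
\[
1=\sum_b\frac{\lambda_br_b}{\bar r}\ge(c-1)\sum_b\frac{\lambda_b}{1-2\lambda_b}\ge(c-1)\frac m{m-2}.
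\]
So $c\le2-2/m\le2-2/(d+1)$. Every larger $c$ is therefore achievable.

\medskip\noindent\textbf{Second bound.}
Let $\delta$ be as in Lemma~\ref{lem:sets}. Call a candidate \emph{low} if $r_T\le(1+\delta/2)r$, and \emph{high} otherwise. Apply Lemma~\ref{lem:sets} to the low candidates with $D=(2+\delta)r$, and let $x_1$ be the resulting point. For a low candidate $T$,
\[
\dist{x_1}{X_T}\le(2-\delta)r_T,\qquad\dist{x_0}{X_T}\le2r_T .
\]
Let $T$ be high. By~\eqref{eq:pair}, the sets of all low candidates lie within $2r_T$ of the convex set $X_T$, and hence so does their closed convex hull. Thus
\[
\dist{x_1}{X_T}\le2r_T,\qquad\dist{x_0}{X_T}\le r+r_T\le\Big(2-\frac\delta{2+\delta}\Big)r_T .
\]
By convexity, $(x_0+x_1)/2$ solves~\eqref{eq:out} with $c=2-\delta/(4+2\delta)$. As $\delta\le1/12$, this is at most $2-1/(50\sqrt{d+1})$.

\subsection{Lower Bound}

The bound is trivial for $d=1$, so let $d\ge2$. Put $m=\lfloor d/2\rfloor+1\le M(n,f)$. Choose distinct $T_1,\dots,T_m\in\cT$ with $|A(S)|\le2$ for all $S\in\cS$.

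\medskip\noindent\textbf{The sets.}
Let $\ell=\sqrt{m/2}\in[1,m]$, and define
\[
K=\Big\{y\in[0,1]^m:\sum_ay_a=\ell\Big\},\qquad K_a=\{y\in K:y_a=1\}.
\]
Take $y\in K$ with $t=1-y_a>0$. Raising $y_a$ to $1$ and multiplying the other coordinates by $(\ell-1)/(\ell-1+t)$ gives a point of $K_a$. Those other coordinates of $y$ have sum $\ell-1+t\ge\ell t$, and their sum of squares is no larger than their sum. So the squared length of the move is at most $t^2+t^2/(\ell-1+t)\le1+1/\ell$. Hence $\dist{K_a}{K_b}\le D:=\sqrt{1+1/\ell}$. Since $K_a=(K_a+K_a)/2$, we also have
\begin{equation}\label{eq:mid}
\dist{K_a}{(K_a+K_b)/2}\le D/2 .
\end{equation}

\medskip\noindent\textbf{The costs.}
We use the Cayley embedding of these sets. For $\sigma>0$ and the standard basis vectors $e_a$, let
\[
W=\conv\bigcup_a\big(K_a\times\{\sigma e_a\}\big).
\]
Its points are the pairs $(y,\sigma z)$ in which $z$ is a probability vector and $y\in\sum_az_aK_a$. The dimension of $W$ is at most $2m-2\le d$. So we may place $W$ isometrically in $\R^d$, and extend each $z_a$ to an affine function on $\R^d$. Define
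\[
Q_i(x)=\max_az_a(x)+n\sum_{a:\ i\notin T_a}z_a(x)+L\,\dist{x}{W},
\]
where $L$ exceeds, for every $i$, the Lipschitz constant of the sum of the first two terms. These costs are convex and Lipschitz. Every non-empty sum of them attains its minimum, and does so only on the compact set $W$.

Let $S\in\cS\cup\cT$ with $A(S)\ne\emptyset$. On $W$, the sum over $S$ equals
\[
|S|\max_az_a+n\sum_{a\notin A(S)}|S\setminus T_a|\,z_a .
\]
As $|S|<n$, moving weight from outside $A(S)$ into $A(S)$ strictly lowers this value. The optimal $z$ is therefore supported on $A(S)$, and the first term forces it to be uniform there. Thus
\[
X_S=\begin{cases}K_a\times\{\sigma e_a\}&\text{if }A(S)=\{a\},\\[2pt]
\frac12(K_a+K_b)\times\{\frac\sigma2(e_a+e_b)\}&\text{if }A(S)=\{a,b\}.\end{cases}
\]
Each $Q_i$ is constant on $X_{T_a}$. By~\eqref{eq:mid} and Lemma~\ref{lem:pad}, all $m$ scenarios can be made $(2f,D/2+\sigma)$-redundant with convex costs.

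\medskip\noindent\textbf{Error.}
Project the common output onto $W$. This does not increase its distance to any $X_{T_a}$. The $y$-part of the projection lies in $K$, so it has a coordinate $y_a\le\ell/m$. In scenario $a$ the error is at least $1-\ell/m$. Letting $\sigma\to0$, and using $\ell/m=1/(2\ell)=1/\sqrt{2m}$ and $2m\ge d+1$, we conclude that
\[
c_{\mathsf{cvx}}\ge\frac{2(1-\ell/m)}{\sqrt{1+1/\ell}}\ge2\Big(1-\frac\ell m\Big)\Big(1-\frac1{2\ell}\Big)\ge2-\frac4{\sqrt{d+1}} .
\]
This completes the proof. \qed

\end{document}
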